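# Which Convex Problems Can Be Sketched Iteratively? A Classification of Losses and Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iterative sketching recovers the solution of a large ridge regression from a few small ones, at a rate independent of the condition number. We determine exactly which convex losses and regularizers share this property. The answer depends on one number, the *curvature index* $\gamma\in[2,\infty]$, which is finite if and only if the Bregman divergence is symmetric up to a constant. For a scalar loss and data of rank $r$, sketches of size about $r^{\gamma/2+1}$ give accuracy $\epsilon$ in $O(\log(1/\epsilon))$ passes, and every algorithm with $r^{o(1)}$ passes needs memory $r^{\gamma/2-o(1)}$. If $\gamma=\infty$, polynomial memory forces polynomially many passes. The dichotomy also holds for vector-valued losses. It is invariant under Fenchel conjugation, so it governs dimension reduction as well as sample reduction. When the loss and the regularizer both have finite index, we give a single-loop *primal-dual sketch* that recovers the optimum from $O(\log(1/\epsilon))$ problems of size $\mathrm{poly}(r)\times\mathrm{poly}(r)$.

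## 1 Introduction

Many learning problems have very many samples and very many features, but a small intrinsic dimension. Sketching exploits this by replacing the data with a small summary. A single sketch gives only low accuracy, because its size must grow polynomially in $1/\epsilon$.

Iteration removes this limitation for least squares. The iterative Hessian sketch (Pilanci and Wainwright, 2016) reduces the sample size, and iterative dual random projection (Zhang et al., 2014) reduces the dimension. Wang, Lee, Mahdavi, Kolar and Srebro (2016) showed that the two methods are dual to each other. By nesting them, they solved ridge regression of rank $r$ with $O(\log^2(1/\epsilon))$ problems of size $O(r)\times O(r)$. They suggested extending the approach to other losses, self-concordant ones in particular, and to distributed optimization.

The quadratic case has since been refined (Ozaslan et al., 2019; Dereziński et al., 2025). Beyond it, sufficient conditions are known. The Newton sketch (Pilanci and Wainwright, 2017) handles self-concordant losses, but its iteration count grows with the initial gap. Jambulapati et al. (2024), building on Adil et al. (2019), obtain linear convergence with $\widetilde O(r)$ samples per round. Their hypotheses force the Bregman divergence to grow at most quadratically, as it does for $|t|^s$ with $1<s\le2$.

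Obstructions are known for particular problems. These include one-shot bounds for logistic regression (Munteanu et al., 2018) and $\ell_s$ norms (Li et al., 2020), and multi-pass bounds for planar linear programs (Assadi et al., 2019).

In this paper we give a condition that is both necessary and sufficient, for an arbitrary family of convex functions.

- We attach an index $\gamma$ to the family. Logarithmically many passes and polynomial memory suffice if and only if $\gamma<\infty$. For scalar losses, the optimal exponent of the rank lies between $\gamma/2$ and $\gamma/2+1$. The lower bounds hold against all randomized algorithms.
- We show that finiteness of the index is self-dual. Sample reduction depends only on the loss, dimension reduction depends only on the regularizer, and the criterion is the same for both.
- We extend the primal-dual sketch to every pair that meets the criterion, with a single loop in place of two nested loops.

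**Organization** Section 2 defines the index. Section 3 treats duality and fixes the computational model. Section 4 describes the algorithm. Section 5 states the guarantees, the lower bounds and the classification, and Section 6 discusses open questions. Proofs are in Appendix A.

**Notation** For differentiable convex $f$, the Bregman divergence is $D_f(u,v)=f(u)-f(v)-\langle\nabla f(v),u-v\rangle$. We write $f^*$ for the Fenchel conjugate and $[N]=\{1,\dots,N\}$. The notation $\widetilde O$ hides logarithmic factors. Throughout, $r\ge2$ and $0<\epsilon\le1/2$.

## 2 The Curvature Index of a Convex Loss

Let $\mathcal F$ be a family of closed convex functions $f:\mathbb R^k\to\mathbb R\cup\{\infty\}$, where $k$ may vary. We assume that each domain has nonempty interior and that some member is not affine. The family is *scalar* if always $k=1$. A single loss is the main example.

A *remainder* of $\mathcal F$ is a function
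$$h(z)=f(v+z)-f(v)-\langle\xi,z\rangle,\qquad f\in\mathcal F,\quad v\in\operatorname{int}\operatorname{dom}f,\quad \xi\in\partial f(v).$$
For least squares, this is the part of the objective that the Hessian sketch approximates.

**Definition 2.1.** The *curvature index* $\gamma(\mathcal F)$ is the infimum of all $q>0$ for which some constant $C$ satisfies
$$h(\lambda z)\le C\lambda^q h(z)\quad\text{for all remainders }h,\text{ all }z\text{ and all }\lambda\ge1.\tag{2.1}$$
It is $\infty$ if there is no such $q$.

**Proposition 2.2.** *Always $\gamma(\mathcal F)\ge2$. The index is finite if and only if every $f\in\mathcal F$ is finite and differentiable and, for a common constant $K$,*
$$D_f(u,v)\le K\,D_f(v,u)\quad\text{for all }u,v.\tag{2.2}$$
*In that case, for each $q>\gamma(\mathcal F)$ we can choose $K\ge1$ so that also*
$$h(\lambda z)\le K|\lambda|^q h(z)\qquad(|\lambda|\ge1),\tag{2.3}$$
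$$h(\lambda z)\ge\lambda^{1+1/K}h(z)\qquad(\lambda\ge1),\tag{2.4}$$
$$D_f(u,v)\le K\big(D_f(u,w)+D_f(v,w)\big).\tag{2.5}$$

These inequalities survive affine substitutions and positive linear combinations, with the same $K$.

Condition (2.2) itself is classical. It is a form of the engulfing property in Monge–Ampère theory, where equivalences of this kind are known (Forzani and Maldonado, 2004). For scalar $f$ it says that $f''$ is a doubling measure. It also appears as the symmetry coefficient of Bauschke et al. (2017). Our contribution is that it characterizes iterative sketching.

| Function $f$ | $\gamma(f)$: used as a loss | $\gamma(f^*)$: used as a regularizer |
|---|---|---|
| $t^2$, expectile loss | $2$ | $2$ |
| $\lvert t\rvert^s$, $1<s<\infty$ | $\max(2,s)$ | $\max(2,s/(s-1))$ |
| $t^2+t^4$ | $4$ | $2$ |
| $t^2+\max(t,0)^4$ | $\infty$ | $\infty$ |
| logistic, exponential, Huber, squared hinge | $\infty$ | $\infty$ |
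| hinge, quantile, $\lvert t\rvert$, elastic net | $\infty$ | $\infty$ |

Table 1: Curvature indices of some common functions.

For the finite entries, $f''(t)\asymp(c+|t|)^{s-2}$ gives $h(z)\asymp z^2(c+|v|+|z|)^{s-2}$. Each of the other functions violates differentiability, (2.3) or (2.4). The function $t^2+\max(t,0)^4$ is strongly convex and, after scaling, self-concordant. So these two properties do not imply a finite index.

## 3 One Criterion for Sample Reduction and Dimension Reduction

Consider the regularized problem
$$\min_w\ \sum_{i=1}^n\ell_i(X_iw)+\sum_{j=1}^p g_j(w_j).\tag{3.1}$$
Here $X_i$ is a row, or a block of rows, of a matrix $X$ of rank at most $r$. Likewise $w_j$ is a coordinate or a block of coordinates. Each $\ell_i$ is a positive multiple of a translate of a member of a family $\mathcal L$. Each $g_j$ is a positive multiple of a member of a family $\mathcal G$. We assume that the members of $\mathcal G^*=\{g^*:g\in\mathcal G\}$ also have domains with nonempty interior.

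The dual problem is
$$\min_\alpha\ \sum_{j=1}^p g_j^*\big((X^\top\alpha)_j\big)+\sum_{i=1}^n\ell_i^*(-\alpha_i).\tag{3.2}$$
As Wang et al. (2016) observed for ridge regression, the features of (3.1) play the role of samples in (3.2). Dimension reduction is therefore governed by $\gamma(\mathcal G^*)$.

**Proposition 3.1.** *$\gamma(\mathcal G^*)<\infty$ if and only if $\gamma(\mathcal G)<\infty$.*

### 3.1 A common model for the primal and the dual

A *term over $\mathcal F$* is a function $\theta\mapsto c\,f(A\theta+b)$ with $f\in\mathcal F$ and $c>0$. Both (3.1) and (3.2) have the form
$$\Phi(\theta)=F(\theta)+R(\theta),\qquad F=f_1+\dots+f_n,\tag{3.3}$$
where the $f_i$ are terms and $R$ is closed and convex. The *rank* of the instance is the rank of the matrices $A$ of all its terms stacked together. We assume that the minimum is attained.

An algorithm has free access to the following side information: $n$, $R$, a starting point $\theta_0$, a subgradient of $F$ at $\theta_0$, and a bound $G\ge\Phi(\theta_0)-\min\Phi$. It reads the terms in $T\ge1$ passes, in a fixed arbitrary order.

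It has *memory $S\ge1$* if between reads it retains at most $S$ of the terms and $S$ further bits. Randomness and computation are unrestricted. It has *accuracy $\epsilon$* if, with probability at least $3/4$, it outputs $\theta$ with $\Phi(\theta)\le\min\Phi+\epsilon G$.

Counting a data point as one unit, as in Kane et al. (2019), avoids any assumption on the number format. Our upper and lower bounds on passes both use this model.

## 4 Primal-Dual Sketch for General Losses and Regularizers

Suppose that $\gamma(\mathcal L)$ and $\gamma(\mathcal G^*)$ are finite. Fix exponents $q_1>\gamma(\mathcal L)$ and $q_2>\gamma(\mathcal G^*)$, and a constant $K$ for which Proposition 2.2 holds for both families.

Write $X=AB^\top$, where $A$ and $B$ have $r$ columns, so that $X_{ij}=A_iB_j^\top$. On $\mathbb R^r$ define
$$F(\theta)=\sum_i\ell_i(A_i\theta),\qquad H(\eta)=\sum_jg_j^*(B_j\eta).$$
Problem (3.1) amounts to finding a saddle point of $F(\theta)+\langle\theta,\eta\rangle-H(\eta)$. The samples appear only in $F$ and the features only in $H$, so both can be sketched at once.

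**Definition 4.1.** Let $h_1,\dots,h_n$ be the remainders of the terms of a sum at a given point, and let $\Delta=\sum_ih_i$. A *$\tau$-sketch* of the sum at that point is a set $I$ with weights $\omega_i>0$ such that $\widetilde\Delta=\sum_{i\in I}\omega_ih_i$ satisfies
$$|\widetilde\Delta(z)-\Delta(z)|\le\delta_0\tau\quad\text{whenever }\Delta(z)\le\tau,\qquad\text{where }\delta_0=\frac1{40K}.$$

Algorithm 1 keeps both gradients exact and sketches both remainders. Each iteration solves
$$\min_z\ \sum_{i\in I}\omega_i\,\ell_i\Big(A_ib+\sum_{j\in J}\nu_jX_{ij}z_j\Big)+\sum_{j\in J}\nu_j\big(g_j(z_j)+\langle B_ja,z_j\rangle\big).\tag{4.1}$$
Apart from weights, offsets and a linear term, this is the original problem on the submatrix $X_{IJ}$.

---
**Algorithm 1:** Single-Loop Primal-Dual Sketch.

**Input:** $X=AB^\top$, a starting pair $(\theta_0,\eta_0)$, an error bound $G$.

**for** $t=0,1,2,\dots$ **do**

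1. Set $\tau=4K2^{-t}G$. Draw a $\tau$-sketch $(I,\omega)$ of $F$ at $\theta_t$ and a $\tau$-sketch $(J,\nu)$ of $H$ at $\eta_t$.
2. Set $a=\nabla F(\theta_t)-\sum_{i\in I}\omega_iA_i^\top\nabla\ell_i(A_i\theta_t)$ and $b=\nabla H(\eta_t)-\sum_{j\in J}\nu_jB_j^\top\nabla g_j^*(B_j\eta_t)$.
3. Let $z$ solve (4.1).
4. Set $\theta_{t+1}=b+\sum_{j\in J}\nu_jB_j^\top z_j$ and $\eta_{t+1}=-a-\sum_{i\in I}\omega_iA_i^\top\nabla\ell_i(A_i\theta_{t+1})$.

**Recovery:** fitted values $A\theta_t$ and coefficients $\widehat w_j^{(t)}=\nabla g_j^*(B_j\eta_t)$.

---

As in dual random projection, the coefficients are recovered through the dual variable.

## 5 Theoretical Analysis

We first bound the size of a sketch, then analyze the algorithms, and then turn to lower bounds. Put $s_q=r^{q/2}$ if the family in question is scalar, and $s_q=r^q$ otherwise. Constants in the upper bounds depend only on $q$ and $K$.

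### 5.1 The size of a sketch

**Lemma 5.1.** *Let $q>\gamma(\mathcal F)$, and let $\Delta=\sum_{i=1}^nh_i$ be the sum of the remainders, at one point, of terms over $\mathcal F$ of rank at most $r$. Let $0<\tau_0\le\tau$ and $\delta,\beta\in(0,1/2)$, and put*
$$\Sigma=1+Ks_q\big(1+\lceil\log_2(\tau/\tau_0)\rceil\big).$$
*There are probabilities $p_i\ge1/(n\Sigma)$ with the following property. Draw $m=O(\Sigma r\delta^{-2}\log(\Sigma/\delta\beta))$ independent indices, and let $\widetilde\Delta$ be the average of the sampled functions $h_i/p_i$. Then with probability at least $1-\beta$,*
$$|\widetilde\Delta(z)-\Delta(z)|\le\delta\max\{\Delta(z),\tau_0\}\quad\text{whenever }\Delta(z)\le\tau.$$

The proof uses sensitivity sampling (Langberg and Schulman, 2010). Comparing the sensitivities with those of an $\ell_q$ norm is an idea used by Musco et al. (2022) for $M$-estimators. Taking $\tau_0=\tau$ gives a $\tau$-sketch whose size does not depend on $n$.

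### 5.2 Analysis of the primal-dual sketch

Let $w^*$ solve (3.1). We measure the fitted values in the geometry of the loss, and the coefficients in the geometry of the regularizer:
$$\mathcal E_t=\sum_iD_{\ell_i}(A_i\theta_t,\,X_iw^*)+\sum_jD_{g_j}(w_j^*,\,\widehat w_j^{(t)}).$$

**Theorem 5.2.** *Suppose $\mathcal E_0\le G$. If step 1 of Algorithm 1 returns $\tau$-sketches, then $\mathcal E_t\le2^{-t}G$ for all $t$. Hence, with high probability, error $\epsilon G$ is reached after solving $\lceil\log_2(1/\epsilon)\rceil$ problems of the form (4.1). Each has $\widetilde O(rs_{q_1})$ samples and $\widetilde O(rs_{q_2})$ features.*

To sketch only one side, no assumption on the other side is needed.

**Theorem 5.3.** *Let $q>\gamma(\mathcal F)$. A deterministic algorithm achieves accuracy $\epsilon$ on every instance (3.3) of rank at most $r$, using $2\lceil\log_2(1/\epsilon)\rceil$ passes and memory $rs_q\cdot\mathrm{polylog}(nr/\epsilon)$.*

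### 5.3 Lower bounds for every convex family

**Theorem 5.4.** *Consider any algorithm with accuracy $1/10$ on instances over $\mathcal F$ of rank at most $r$, using $T$ passes and memory $S$.*

*(a) Let $1\le q<\gamma(\mathcal F)$. On instances with at most $r^{q/2}$ terms,*
$$S\ge c_q\,r^{q/2}\,(T\log r)^{-8q},$$
*where $c_q>0$ depends only on $q$.*

*(b) Let $\gamma(\mathcal F)=\infty$ and $n\ge r^9$. If $S\le\sqrt n$ on instances with at most $n$ terms, then*
$$T\ge c\,(r/\log n)^{1/3},$$
*where $c>0$ is an absolute constant.*

*Both bounds hold for (3.1) with $\mathcal L=\mathcal F$ and the ridge regularizer. They also hold for (3.2) with $\mathcal G^*=\mathcal F$ and the squared loss.*

The proof is a reduction from two-party pointer chasing, so it also bounds rounds of communication between two machines. Pointer chasing has been used for multi-pass learning by Chen et al. (2022). Our chain of nearly orthogonal vectors is in the spirit of Nemirovski (1994). Such vectors also give the exponent $q/2$ in the one-shot bound of Li et al. (2020).

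### 5.4 The classification

Let $e(\mathcal F)$ be the infimum of all $e$ for which accuracy $\epsilon$ is achievable with $r^{o(1)}\mathrm{polylog}(n/\epsilon)$ passes and memory $r^e\,\mathrm{polylog}(n/\epsilon)$. Letting $q$ approach $\gamma(\mathcal F)$ in Theorems 5.3 and 5.4(a) gives our main result.

**Corollary 5.5.** *For every family,*
$$\gamma(\mathcal F)/2\ \le\ e(\mathcal F)\ \le\ \gamma(\mathcal F)+1.$$
*For every scalar family,*
$$\gamma(\mathcal F)/2\ \le\ e(\mathcal F)\ \le\ \gamma(\mathcal F)/2+1.$$
*In particular, $e(\mathcal F)$ is finite if and only if the members of $\mathcal F$ are finite, differentiable and satisfy (2.2). In that case $O(\log(1/\epsilon))$ passes suffice.*

**Remark.** We note the following consequences.

- There is no intermediate behavior. With memory $\mathrm{poly}(r,\log n)$, reducing the gap tenfold takes either $O(1)$ passes or $\Omega((r/\log r)^{1/3})$ passes in the worst case.
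- If $\gamma=\infty$, then $r^{o(1)}$ passes require memory $\exp(r^{1-o(1)})$ in the worst case over $n$.
- Logistic loss with a ridge regularizer admits iterative dimension reduction, as Zhang et al. (2014) showed, but not iterative sample reduction. For the Lasso the situation is reversed.
- These statements concern guarantees that are uniform in the regularization parameter. They do not rule out fast convergence on well-conditioned instances.

## 6 Conclusion and Discussion

We have shown that iterative sketching extends beyond least squares exactly as far as approximate symmetry of the Bregman divergence. The same index that decides this question determines the required sketch size up to a factor $r^{1+o(1)}$ for scalar losses. Because the criterion is self-dual, one algorithm reduces samples and features together whenever each reduction is possible separately.

Several quantitative questions remain open. We do not know whether $e(\mathcal F)=\gamma(\mathcal F)/2$ for all scalar families. Under their hypotheses, which imply $\gamma=2$, Jambulapati et al. (2024) obtain smaller sketches than Lemma 5.1 does. We do not claim that the exponent $1/3$ is optimal. Our bounds concern passes, memory and subproblem size, and not running time. It would also be useful to replace the rank by an effective dimension adapted to the loss.

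# A Appendix

## A.1 Proof of Proposition 2.2

*A finite index implies symmetry.* Assume (2.1). A remainder is finite near $0$, hence everywhere, so $f$ is finite. Let $u=v+z$ and $\xi'\in\partial f(u)$. Since $\xi'-\xi\in\partial h(z)$,
$$f(v)-f(u)+\langle\xi',z\rangle=\langle\xi'-\xi,z\rangle-h(z)\le h(2z)-2h(z)\le C2^qh(z).\tag{A.1}$$

Suppose that $\xi',\xi''\in\partial f(u)$ and $\langle\xi'-\xi'',y\rangle=c>0$. Apply (A.1) with $z=ty$ and $v=u-ty$, and let $t\downarrow0$. The left side is at least $ct$. The right side is $o(t)$, because $(f(u)-f(v))/t$ and $\langle\xi,y\rangle$ both tend to the left derivative of $s\mapsto f(u+sy)$ at $0$. This is a contradiction. So $f$ is differentiable, and (A.1) is (2.2).

*The other inequalities.* The three-point identity and monotonicity of $\nabla f$ give $D_f(v-z,v)\le D_f(v-z,v+z)$. Therefore
$$h(-z)\le D_f(v-z,v+z)\le C2^qD_f(v,v+z)\le(C2^q)^2h(z).$$
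With (2.1), this proves (2.3).

For (2.5), let $h$ be the remainder at $w$, and put $x=u-w$ and $y=v-w$. By convexity,
$$D_f(u,v)=h(x)-h(y)+\langle\nabla h(y),y-x\rangle\le h(x)+h(2y-x)\le h(x)+\tfrac12h(4y)+\tfrac12h(-2x).$$
Now apply (2.3) and enlarge $K$.

*Symmetry implies a finite index.* Assume (2.2) and put $\varphi(t)=h(tz)$. Since $t\varphi'(t)-\varphi(t)=D_f(v,v+tz)$,
$$(1+1/K)\,\varphi(t)\le t\varphi'(t)\le(1+K)\,\varphi(t).$$
Thus $\varphi(t)/t^{1+K}$ is nonincreasing and $\varphi(t)/t^{1+1/K}$ is nondecreasing. This gives $\gamma\le1+K$ and (2.4).

*The index is at least 2.* Suppose $\gamma<q<2$, and let $\varphi$ be the restriction of a member of $\mathcal F$ to a parametrized line. Among $m$ equal subintervals of $[0,1]$, some $[v,v+1/m]$ has $D_\varphi(v+1/m,v)=O(m^{-2})$. By (2.3), $D_\varphi(\cdot,v)=O(m^{q-2})$ on $[0,1]$. Letting $m\to\infty$ shows that $\varphi$ is affine on $[0,1]$. So every member of $\mathcal F$ is affine, which we excluded. $\square$

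## A.2 Proof of Proposition 3.1

Let $\gamma(\mathcal G)<\infty$ and $g\in\mathcal G$. If a remainder vanished at some $z\ne0$, then by (2.3) the function $g$ would be affine on a whole line. Then $\operatorname{dom}g^*$ would lie in a hyperplane, contrary to assumption. So $g$ is strictly convex, and by (2.4) it grows superlinearly.

Consequently $g^*$ is finite and differentiable, and $\nabla g^*=(\nabla g)^{-1}$. The identity
$$D_{g^*}(\nabla g(v),\nabla g(u))=D_g(u,v)\tag{A.2}$$
transfers (2.2) to $\mathcal G^*$. The converse follows from $g^{**}=g$. $\square$

## A.3 Proof of Lemma 5.1

By convexity and (2.3), the set $\mathcal N=\{\Delta=0\}$ is a subspace. A finite convex function that is bounded on a line is constant on every parallel line, so each $h_i$ is invariant under $\mathcal N$. We work on $\mathcal N^\perp$, whose dimension is at most $r$. The bounds only improve in lower dimension, so we take the dimension to be $r$. The sublevel sets of $\Delta$ are then compact.

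*Total sensitivity.* Fix $t>0$. Let $\mathcal K=\{\Delta\le t\}$ and $\sigma_i(t)=\max_{\mathcal K}h_i/t$. We claim that
$$\sum_i\sigma_i(t)\le Ks_q.\tag{A.3}$$

Choose $v_1,\dots,v_r\in\mathcal K$ maximizing $|\det(v_1,\dots,v_r)|$. By Cramer's rule, every $z\in\mathcal K$ equals $\sum_j c_jv_j$ with $|c_j|\le1$. Hence
$$h_i(z)\le\frac1r\sum_jh_i(rc_jv_j)\le Kr^{q-1}\sum_jh_i(v_j).$$
Summing over $i$ gives the bound $Kr^q$.

For scalar families we use a standard consequence of the change of density of Lewis (1978); see Musco et al. (2022). For $q\ge2$ and $b_1,\dots,b_n\in\mathbb R^r$,
$$\sum_i\sup\Big\{|\langle b_i,z\rangle|^q:\ \sum_j|\langle b_j,z\rangle|^q\le1\Big\}\le r^{q/2}.\tag{A.4}$$
Discard the $h_i$ that vanish identically. Each remaining $h_i$ is a function of one linear form $\langle a_i,z\rangle$. Put $\rho_i=\max_{\mathcal K}|\langle a_i,z\rangle|$ and $b_i=\sigma_i(t)^{1/q}a_i/\rho_i$.

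By (2.3), $|\langle b_i,z\rangle|^q\le Kh_i(z)/t$ on $\mathcal K$. So $\sum_j|\langle b_j,z\rangle|^q\le K$ there. Since $\max_{\mathcal K}|\langle b_i,z\rangle|^q=\sigma_i(t)$, inequality (A.4) gives (A.3).

*Sampling.* Let $\tau_l=2^l\tau_0$ for $0\le l\le\lceil\log_2(\tau/\tau_0)\rceil$. Take $p_i$ proportional to $1/n+\sum_l\sigma_i(\tau_l)$. The normalizing constant is at most $\Sigma$.

Fix $l$, and let $Q$ be the symmetric convex hull of $\{\Delta\le\tau_l\}$. Put $\Lambda=K2^q\Sigma$. By convexity and (2.3), on $2Q$ we have
$$0\le h_i/p_i\le\Lambda\tau_l,\qquad\Delta\le K2^q\tau_l.$$
The convex functions $\Delta$ and $\widetilde\Delta$ are therefore $\Lambda\tau_l$-Lipschitz on $Q$, in the norm with unit ball $Q$.

Take a $\delta/(8\Lambda)$-net of $Q$ with at most $(24\Lambda/\delta)^r$ points. At each point, Bernstein's inequality gives
$$\Pr\big(|\widetilde\Delta-\Delta|>\delta\tau_l/4\big)\le2\exp(-cm\delta^2/\Sigma),\qquad c=c(K,q)>0.$$
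A union bound over the nets of all scales shows that, with probability at least $1-\beta$, we have $|\widetilde\Delta-\Delta|\le\delta\tau_l/2$ on $\{\Delta\le\tau_l\}$ for every $l$. For a given $z$, the smallest admissible $l$ has $\tau_l\le2\max\{\Delta(z),\tau_0\}$. $\square$

## A.4 Proof of Theorem 5.2

By Section A.2, each $g_j$ is strictly convex and superlinear. So (3.1) and (4.1) have unique minimizers.

Put $\theta^*=B^\top w^*$ and $\eta^*=-\nabla F(\theta^*)$. Optimality of $w^*$ gives $\nabla g_j(w_j^*)=B_j\eta^*$, and hence $\nabla H(\eta^*)=\theta^*$. For $u=(\theta,\eta)$, let $D$ be the Bregman divergence of $F(\theta)+H(\eta)$, and define
$$\mathcal S(\theta,\eta)=F(\theta)+\langle\theta,\eta\rangle-H(\eta),\qquad\mathcal E(u)=\mathcal S(\theta,\eta^*)-\mathcal S(\theta^*,\eta).$$
Expanding gives $\mathcal E(u)=D(u,u^*)$. By (A.2), $\mathcal E(u_t)=\mathcal E_t$.

Fix an iteration and suppose $\mathcal E_t\le G_t:=2^{-t}G$. Let $\widetilde F$ be the tangent of $F$ at $\theta_t$ plus its sketched remainder, and define $\widetilde H$ in the same way. Up to additive constants,
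$$\widetilde F(\theta)=\sum_{i\in I}\omega_i\ell_i(A_i\theta)+\langle a,\theta\rangle,\qquad\widetilde H(\eta)=\sum_{j\in J}\nu_jg_j^*(B_j\eta)+\langle b,\eta\rangle.$$
Step 4 says that $\eta_{t+1}=-\nabla\widetilde F(\theta_{t+1})$. Stationarity in (4.1) gives $\nabla g_j(z_j)=B_j\eta_{t+1}$, so $\nabla\widetilde H(\eta_{t+1})=\theta_{t+1}$. Thus $u_{t+1}$ is a saddle point of $\widetilde{\mathcal S}(\theta,\eta)=\widetilde F(\theta)+\langle\theta,\eta\rangle-\widetilde H(\eta)$.

The function $\widetilde{\mathcal E}(u)=\widetilde{\mathcal S}(\theta,\eta^*)-\widetilde{\mathcal S}(\theta^*,\eta)$ is convex. It vanishes at $u^*$ and is nonpositive at $u_{t+1}$. It is therefore nonpositive on the segment between them.

Suppose that $\mathcal E_{t+1}>G_t/2$, and choose $u$ on that segment with $\mathcal E(u)=G_t/2$. By (2.5), both $D(u,u_t)$ and $D(u^*,u_t)$ are at most $2KG_t\le\tau$. So the sketch guarantees apply at $\theta$, $\theta^*$, $\eta$ and $\eta^*$, and
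$$G_t/2=\mathcal E(u)\le\widetilde{\mathcal E}(u)+4\delta_0\tau\le0.4\,G_t.$$
This contradiction completes the induction. The sketch sizes follow from Lemma 5.1 with $\tau_0=\tau$ and a union bound over the iterations. $\square$

## A.5 Proof of Theorem 5.3

We maintain $\Phi(\theta_t)-\min\Phi\le G_t=2^{-t}G$. The algorithm keeps the sketches and counters of all past iterations. The iterate $\theta_t$ is a function of these and of the side information, so it need not be stored.

Let $\theta^*$ be a minimizer. Since $-\nabla F(\theta^*)\in\partial R(\theta^*)$, we have $D_F(\theta_t,\theta^*)\le G_t$. Put $\tau=4KG_t$, and let $\Delta=\sum_ih_i$ be the remainder at $\theta_t$. By (2.2) and (2.5),
$$\Delta(\theta^*-\theta_t)\le\tau/4,\qquad\Delta(\theta_0-\theta_t)\le2KG.\tag{A.5}$$

*First pass: the sketch.* We use merge-and-reduce (Bentley and Saxe, 1980) on a binary tree of depth $d=\lceil\log_2n\rceil$ whose leaves are the terms. Put $\delta=\delta_0/(6d+6)$. At each internal node, apply Lemma 5.1 to the union of the children's weighted terms, with accuracy $\delta$, lower scale $\tau/n$ and upper scale $2\tau$. Select a successful sample deterministically, and round its weights down to powers of $1+\delta$.

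Let $\Delta_l$ be the sum of the sketches at height $l$. If $\Delta_l(z)\le2\tau$, then at the next height sampling changes the value by at most $3\delta\tau$, and rounding changes it by at most $3\delta\tau$. By induction, the root is a $\tau$-sketch $\widetilde\Delta$. Only $O(d+1)$ sketches are held at once, and each weight takes polylogarithmically many bits.

Put $\mathcal K=\{\widetilde\Delta\le\tau/2\}$. Both $\Delta$ and $\widetilde\Delta$ are nondecreasing along rays, so
$$\{\Delta\le\tau/4\}\subseteq\mathcal K\subseteq\{\Delta\le\tau\}.$$
In particular, they have the same null space $\mathcal N$. As in Section A.3, choose at most $r$ vectors $v_j\in\mathcal K\cap\mathcal N^\perp$ that form a basis of $\mathcal N^\perp$ of maximal determinant.

*Second pass: the gradient.* With $z_0=\theta_0-\theta_t$, we have
$$\nabla F(\theta_0)-\nabla F(\theta_t)=\sum_i\nabla h_i(z_0)\in\mathcal N^\perp.$$
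For each $j$, accumulate the numbers $\langle\nabla h_i(z_0),v_j\rangle$, rounding each to a multiple of $\delta_0\tau/(nr)$. By convexity and (2.3),
$$|\langle\nabla h_i(z_0),v_j\rangle|\le\max_\pm h_i(z_0\pm v_j)\le K2^q\big(h_i(z_0)+h_i(v_j)\big).$$
By (A.5), all partial sums are $O(G)$, so each counter needs $O(\log(nr/\epsilon))$ bits. Together with $\nabla F(\theta_0)$, the counters determine a vector $\xi$ with $|\langle\xi-\nabla F(\theta_t),z\rangle|\le\delta_0\tau$ on $\mathcal K$.

*The update.* On $\mathcal K$, the function $\langle\xi,z\rangle+\widetilde\Delta(z)+R(\theta_t+z)$ is within $2\delta_0\tau$ of $\Phi(\theta_t+z)-F(\theta_t)$. Let $z$ minimize it over $\mathcal K$ to within $\delta_0\tau$, and put $\theta_{t+1}=\theta_t+z$. By (A.5), $\theta^*-\theta_t\in\mathcal K$. Therefore
$$\Phi(\theta_{t+1})-\min\Phi\le5\delta_0\tau=G_t/2.\qquad\square$$

## A.6 Proof of Theorem 5.4

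In $L$-step pointer chasing, Alice holds $\pi_A:[N]\to[N]$ and Bob holds $\pi_B:[N]\to[N]$. Put $\pi_t=\pi_A$ for odd $t$ and $\pi_t=\pi_B$ for even $t$. Let $v_0=1$ and $v_t=\pi_t(v_{t-1})$. We use the following bound, which sharpens those of Nisan and Wigderson (1993) and Yehudayoff (2020).

**Lemma A.1** (Mao et al., 2024, Theorem 1.2). *Suppose a deterministic protocol with $L-1$ rounds, in which Alice speaks first, outputs the parity of $v_L$ with probability at least $2/3$ over uniform $\pi_A,\pi_B$. Then it communicates $\Omega(N/L+L)$ bits.*

By averaging, the same holds with public randomness. Set $L=2T+3$ and $\rho=1/(2L+2)$.

**Step 1: a wall from the loss.** Let $q<\gamma(\mathcal F)$ and $\lambda>1$. Then some remainder $h$ and some $z$ satisfy $h(\lambda z)>\lambda^qh(z)$. Otherwise, iterating the opposite inequality and using monotonicity along rays would give (2.1) with $C=\lambda^q$.

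Suppose that $a,e>0$ and the integer $n$ satisfy
$$\lambda:=\frac{a+\rho}{a+e}>1,\qquad\lambda^q\ge100n.\tag{A.6}$$
Take $h$ and $z$ as above, and define $\psi(s)=\kappa\,h\big(\frac{s+a}{a+e}z\big)$. For a suitable $\kappa>0$,
$$\psi\ge0,\qquad\psi\le\frac1{100n}\ \text{ on }[-a,e],\qquad\psi\ge1\ \text{ on }[\rho,\infty).\tag{A.7}$$
Moreover, $\psi(s)$ equals $\kappa f(o+sz')$ plus an affine function of $s$, where $f\in\mathcal F$, $o\in\operatorname{int}\operatorname{dom}f$ and $z'=z/(a+e)$.

**Step 2: the instance.** Suppose $k\mu^2\ge4\log N$. By Hoeffding's inequality and a union bound, there are unit vectors $u_1,\dots,u_N\in\{\pm k^{-1/2}\}^k$ with $|\langle u_v,u_{v'}\rangle|\le\mu$ for $v\ne v'$.

The variable is $x=(x_0,\dots,x_L)\in(\mathbb R^k)^{L+1}$. Consider the following linear forms, at most $(L+1)N$ in number:

- the *edge forms* $\langle u_v,x_{t-1}\rangle-\langle u_{\pi_t(v)},x_t\rangle$, for $(t,v)=(1,1)$ and for all $2\le t\le L$ and $v\in[N]$;
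- the *terminal forms* $\langle u_v,x_L\rangle$, for all even $v$.

In part (a) we also include the negative of every form. Let $n$ bound the total number of forms, and put $b=100(L+1)^3$. Define
$$\Psi(x)=\sum_{\text{forms }\phi}\psi(\phi(x))+\frac12\|x_0-u_1\|^2+\frac1{100Lb^2}\sum_{t=1}^L\|x_t\|^2.$$
This is an instance (3.3) with terms $\kappa f(o+\phi(x)z')$. The affine parts of the functions $\psi(\phi(x))$ are absorbed into $R$. Since $\Psi\ge0$ and $\Psi(0)\le0.51$, we may take $\theta_0=0$ and $G=1$.

Call $x$ a *witness* if $x_0=u_1$, all $\|x_t\|\le b$, and every form takes a value in $[-a,e]$ at $x$. Let $\widehat x$ satisfy $\Psi(\widehat x)\le\min\Psi+1/10$.

- *If $v_L$ is even*, the $L$ edge forms along the path and the terminal form of $v_L$ sum to $\langle u_1,\widehat x_0\rangle$. If this sum were at least $1/2$, one form would be at least $\rho$, giving $\Psi(\widehat x)\ge1$. But $\Psi(\widehat x)\le0.61$. So $\langle u_1,\widehat x_0\rangle<1/2$.
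- *If a witness exists*, then $\min\Psi\le0.02$, so $\Psi(\widehat x)<1/8$. Hence $\|\widehat x_0-u_1\|<1/2$ and $\langle u_1,\widehat x_0\rangle>1/2$.

Thus $\widehat x$ reveals the parity of $v_L$, provided that a witness exists when $v_L$ is odd.

**Step 3: simulation.** Alice streams the terms of the odd layers, and Bob streams the rest. A term is specified by a layer, two vertices and a sign, which take $O(\log(LN))$ bits. Given the side information, the players simulate the algorithm and announce the answer in $2T$ messages. The total length is $O(TS\log(LN))$ bits.

**Step 4: part (a).** The forms come in opposite pairs. So the linear parts absorbed into $R$ cancel, and $0$ is a subgradient of $F$ at $0$. The side information is therefore independent of the input.

Let $C_0=\{1\}$. For $1\le t\le L$, let $C_t$ be the set of $v$ with $\pi_L\circ\dots\circ\pi_{t+1}(v)=v_L$. We claim that $\mathbb E|C_t|\le(L+1)^2$ for uniform inputs.

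To see this, regard $(\pi_A,\pi_B)$ as one map on two copies of $[N]$. Expose the main path, which has at most $L+1$ vertices. Then follow the trajectory of a uniform $v$ from layer $t$. Until it hits the main path or closes a cycle, each new vertex is uniform in its copy. After closing a cycle it cannot hit the main path. So it hits the main path with probability at most $(L+1)^2/N$, and the claim follows.

By Markov's inequality, all $|C_t|\le b$ with probability at least $0.99$. On this event, put $x_t=\sum_{v\in C_t}u_v$. For every $v$,
$$\big|\langle u_v,x_t\rangle-\mathbf 1[v\in C_t]\big|\le b\mu.$$
The two endpoints of an edge have the same indicator. If $v_L$ is odd, the indicator of every terminal form is zero. So in that case $x$ is a witness for $a=e=2b\mu$.

Now choose
$$k=\Big\lfloor\frac{r-1}{L+1}\Big\rfloor,\qquad\mu=2\sqrt{\frac{q\log r}k},\qquad\lambda_0=\frac\rho{2e},\qquad N=\Big\lfloor\frac{\lambda_0^q}{200(L+1)}\Big\rfloor,\qquad n=2(L+1)N.$$
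If $k=0$, the asserted bound is trivial for small $c_q$. Otherwise
$$c\,L^{-9/2}\sqrt{r/(q\log r)}\le\lambda_0\le\sqrt r.$$
The bound is again trivial unless $N$ exceeds a large constant. In the remaining case, $\lambda\ge\lambda_0>1$, condition (A.6) holds, $n\le r^{q/2}$ and $k\mu^2\ge4\log N$.

The protocol succeeds with probability at least $3/4-0.01>2/3$. By Lemma A.1, $TS\log(LN)=\Omega(N/L)$. Hence
$$S\ge c_q\,r^{q/2}\,T^{-9q/2-3}(\log r)^{-q/2-1},$$
which implies (a).

**Step 5: part (b).** Suppose that $T<c(r/\log n)^{1/3}$ and $S\le\sqrt n$. Choose
$$N=\lfloor n/(L+1)\rfloor,\qquad a=2,\qquad e=\rho/2,\qquad\mu=\rho/4,\qquad k=\lceil4\mu^{-2}\log N\rceil.$$
Since $\gamma=\infty$, we can take $q$ large enough for (A.6). Also $(L+1)k+1=O(T^3\log n)$, which is at most $r$ for small $c$. If $v_L$ is odd, then $x_t=u_{v_t}$ is a witness, because every form then lies in $[-1-\mu,2\mu]$.

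The side information depends on the input only through the sum of all the forms. This sum is determined by $\pi_A(1)$, $\sum_vu_{\pi_A(v)}$ and $\sum_vu_{\pi_B(v)}$. The players exchange these first, in two messages of $O(k\log N)$ bits.

The whole protocol has $2T+2=L-1$ rounds. It uses $O((T\sqrt n+k)\log n)=O(r^2\sqrt n)$ bits, while Lemma A.1 requires $\Omega(n/r^2)$ bits. Since $T\ge1$, a small $c$ forces $r$ to be large. This contradicts $n\ge r^9$.

**Step 6: the two regression forms.** The function $R$ is a positive definite quadratic. An affine change of variables turns it into $\frac12\|w\|^2$ plus a constant. This gives (3.1) with the ridge regularizer.

The terms of (3.2) have no offsets. To remove them, add a coordinate $\zeta$, replace $o$ by $\zeta o$ in every term, and add $\frac M2(\zeta-1)^2$. Call the result $\Psi_M$, and start from $(x,\zeta)=(0,1)$. The dimension is still at most $r$, and $\min\Psi_M\le\min\Psi$.

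The sets $\{\Psi_M\le\min\Psi+1/10\}$ are compact. As $M\to\infty$, they decrease to $\{\Psi\le\min\Psi+1/10\}\times\{1\}$, and $\min\Psi_M\to\min\Psi$. There are finitely many inputs. So one large $M$ preserves both the bound $G=1$ and the two strict inequalities of Step 2.

After rescaling the coordinates, $\Psi_M$ equals $\sum_j\kappa f(A_j\alpha)+\frac12\|\alpha-y\|^2$ up to a constant. For $f=g^*$, this is the dual of $\min_w\frac12\|y-Xw\|^2+\kappa\sum_jg(w_j)$, where $X$ has column blocks $\kappa A_j^\top$. $\square$
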